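\documentclass[12pt,a4paper]{amsart}
\usepackage{amsfonts,amsthm,amsmath}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Assump}[Th]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\av}[2]{[#1]^{(#2)}}

\begin{document}

\title[Finite-time bounds and improper policies]{On Optimistic Policy Iteration for the Stochastic Shortest Path Problem: Finite-Time Bounds and Improper Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen \cite{Ch18} proved that synchronous optimistic policy iteration converges almost surely for stochastic shortest path problems in which all policies are proper. We strengthen this result in two ways. For Monte Carlo evaluation with sample averages, we bound the error of the $t$-th iterate and of its greedy policy by $t^{-1/2}$ times logarithmic factors and a polynomial in the expected termination time, with no dependence on action gaps. For $TD(\lambda)$ evaluation with any $\lambda<1$, we prove convergence from every initial vector under the Bertsekas--Tsitsiklis condition, which allows improper policies. The action-value form of the second result also allows different states to be updated at different frequencies.
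\end{abstract}

\maketitle

\section{Introduction}

We study a Markov decision process with states $S=\{1,\dots,n\}$ and a terminal state $0$, which is absorbing and has no cost. Choosing an action $u$ from the finite set $U(i)$ at state $i$ costs $g(i,u)$ and leads to $j\in S\cup\{0\}$ with probability $p_{i,j}(u)$. Costs may have either sign and are not discounted. A policy $\mu$ assigns an action $\mu(i)\in U(i)$ to each state. Its expected total cost from $i$ is $J^\mu(i)$, and $J^*(i)=\min_\mu J^\mu(i)$. A policy is proper if it reaches $0$ almost surely from every state, and improper otherwise. Our standing hypothesis is that of Bertsekas and Tsitsiklis \cite{BT91}. It holds in particular when all policies are proper.

\begin{Assump}\label{asBT}
Some policy is proper, and each improper policy $\mu$ has $J^\mu(i)=+\infty$ for some state $i$.
\end{Assump}

Let $\X$ be the set of state-action pairs and $N=|\X|$. We regard $g$ as a vector in $\R^{\X}$ and write $P$ for the $\X\times S$ matrix with entries $p_{i,j}(u)$. For $Q\in\R^{\X}$, let $Q(\mu)\in\R^n$ have components $Q(i,\mu(i))$. A policy $\mu$ is greedy for $Q$ if $\mu(i)$ minimizes $Q(i,\cdot)$ for each $i$. The dynamic programming operators are
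$$
T_\mu J=(g+PJ)(\mu)=g_\mu+P_\mu J,\qquad (TJ)(i)=\min_{u\in U(i)}(g+PJ)(i,u).
$$
Each component of $T$ is concave. We write $\|\cdot\|$ for the maximum norm and $e$ for a vector of ones, and we put $\bar g=\|g\|$. Inequalities between vectors or matrices hold entry by entry. A matrix is substochastic if it is nonnegative and its row sums are at most one. The following facts are proved in \cite{BT91}; see also \cite[Chapter 2]{BT96}.

\begin{Prop}\label{propdp}
Under Assumption~\ref{asBT}:
\begin{enumerate}
\item[(a)] $J^*$ is the unique fixed point of $T$, and $T^kJ\to J^*$ for every $J\in\R^n$.
\item[(b)] A policy $\mu$ is optimal exactly when it is greedy for $Q^*=g+PJ^*$. Optimal policies are proper.
\item[(c)] If $\mu$ is proper, then $(I-P_\mu)^{-1}=\sum_{k\geq0}P_\mu^k$ and $J^\mu=(I-P_\mu)^{-1}g_\mu$.
\end{enumerate}
\end{Prop}

We fix an optimal policy $\mu^*$. Our proofs compare averages that forget the past at different rates. Take stepsizes $\gamma_t>0$, a starting time $t_0$, and a rate $c>0$ with $c\gamma_t\leq1/2$ for $t\geq t_0$. For a scalar or vector sequence $y$, define
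$$
\av{y}{c}_{t_0}=0,\qquad
\av{y}{c}_{t+1}=(1-c\gamma_t)\av{y}{c}_t+c\gamma_ty_t,\qquad
\pi^{(c)}_t=\prod_{s=t_0}^{t-1}(1-c\gamma_s).
$$
Thus $\av{y}{c}_t$ combines $y_{t_0},\dots,y_{t-1}$ with nonnegative weights whose sum is $1-\pi_t^{(c)}$.

\begin{Lemma}\label{lmrate}
If $z_{t+1}=(1-d\gamma_t)z_t+d\gamma_ty_t$ for $t\geq t_0$, then
\begin{equation}\label{changerate}
d\av{y}{c}_t=c\bigl(z_t-\pi_t^{(c)}z_{t_0}\bigr)-(c-d)\av{z}{c}_t.
\end{equation}
In particular, for two different rates $c$ and $d$,
\begin{equation}\label{resolvent}
\av{\av{y}{d}}{c}=\av{\av{y}{c}}{d}=\frac{c\av{y}{d}-d\av{y}{c}}{c-d}.
\end{equation}
\end{Lemma}
\begin{proof}
Let $Y_t$ be the right-hand side of \eqref{changerate}. Then $Y_{t_0}=0$ and
$$
Y_{t+1}-(1-c\gamma_t)Y_t=c\bigl(z_{t+1}-(1-c\gamma_t)z_t\bigr)-(c-d)c\gamma_tz_t=cd\gamma_ty_t,
$$
which proves \eqref{changerate}. For \eqref{resolvent}, take $z=\av{y}{d}$ and note that the resulting quotient is symmetric in $c$ and $d$.
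\end{proof}

Optimistic policy iteration chooses a new greedy policy after every round of simulation, without waiting for the current policy to be evaluated accurately. Tsitsiklis \cite{Ts02} proved that its synchronous Monte Carlo and $TD(\lambda)$ versions converge for discounted problems. Chen \cite{Ch18} did the same for undiscounted problems in which all policies are proper. Liu \cite{Liu} gave another proof of the Monte Carlo result, covered sample averages with nonuniform starts, and remarked that his arguments extend to $TD(\lambda)$ and to action values. He accommodates improper policies by changing the problem: a small termination probability is added to every transition. Oliviers and Vinnicombe \cite{OV1} showed, for discounted problems or when all policies are proper, that Monte Carlo updates of action values need only be uniform over the actions at each state. Some restriction on frequencies is needed, as the counterexamples in \cite{Ch26,OV2} show. Other convergence theorems use acyclic structure \cite{LWLS,WYSR}, lookahead \cite{WS}, or a discount factor below $1/2$ \cite{DF}. The finite-sample analysis in \cite{CRY} concerns a modified algorithm whose sample sizes are chosen using known suboptimality gaps.

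In Section~2 we make the Monte Carlo theorem of \cite{Ch18} quantitative. The algorithm is unchanged and the bound involves no gaps. The bound also covers Monte Carlo exploring starts with initial-visit sample averages. In Section~3 we remove the requirement that all policies be proper from the $TD(\lambda)$ theorem of \cite{Ch18}, and we allow unequal state frequencies for action values. To our knowledge, the bound of Section~2 is new, and so is each of the two extensions of Section~3 over the range $0<\lambda<1$.

Both proofs start from Lemma~\ref{lmleader}, which says that the current greedy policy improves, up to noise, on recency-weighted averages of its predecessors. It is a pathwise counterpart of the monotone improvement found in \cite{OV1} for the Monte Carlo mean field, and its bookkeeping is that of ``follow the leader'' \cite{KV}. Bounding suboptimality by regret at individual states goes back to \cite{EKM}. Paying for that regret with policy improvement is familiar from noise-free analyses of natural policy gradient \cite{AKLM}; see also \cite{NC}. The use of a one-sided residual estimate in Section~3 follows \cite{Ts02,Ch18}.

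\section{Finite-time bounds for Monte Carlo-based optimistic policy iteration}

In this section all policies are proper, so that every Monte Carlo return is defined. The quantity
$$
H=1+\max_\mu\|(I-P_\mu)^{-1}e\|\geq2
$$
bounds the expected length of a trajectory that starts with any action and then follows any policy. We consider two algorithms.

\smallskip
(A) \emph{Synchronous updates} \cite{Ts02,Ch18}. The vector $J_0$ is arbitrary. At iteration $t$, choose $\mu_t$ greedy for $Q_t=g+PJ_t$ and simulate one trajectory under $\mu_t$ from each state. With $\widehat F_t$ the vector of their total costs, set
\begin{equation}\label{updateJ}
J_{t+1}=(1-\gamma_t)J_t+\gamma_t\widehat F_t.
\end{equation}
The stepsizes are deterministic and satisfy
\begin{equation}\label{regular}
\gamma_0=1,\qquad 0\leq\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\leq1.
\end{equation}
This includes $\gamma_t=(t+1)^{-a}$ for every $0<a\leq1$. We put $\nu_*=1$.

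\smallskip
(B) \emph{Exploring starts with sample averages}, the initial-visit form of the method in \cite[Chapter 5]{SB}. At iteration $t$, choose $\mu_t$ greedy for $Q_t$ and draw one pair from a fixed distribution $\nu$ on $\X$. Simulate one trajectory that starts with this pair and then follows $\mu_t$. The value $Q_t(x)$ is the average total cost of the trajectories started at $x$ before iteration $t$, or zero if there are none. We put $\gamma_t=1/(t+1)$ and assume $\nu_*=\min_x\nu(x)>0$.

\smallskip
Ties may be broken in any way. Let $\F_t$ be the history up to and including the choice of $\mu_t$. The simulations at iteration $t$ use fresh randomness. Both algorithms have the form
\begin{equation}\label{updateQ}
Q_{t+1}(x)=(1-\alpha_t(x))Q_t(x)+\alpha_t(x)R_t(x),\qquad x\in\X.
\end{equation}
In (A), $\alpha_t(x)=\gamma_t$ and $R_t=g+P\widehat F_t$. In (B), $\alpha_t(x)=\chi_t(x)/(n_t(x)+1)$, where $\chi_t(x)$ indicates a start at $x$ and $n_t(x)=\sum_{s<t}\chi_s(x)$. There we may imagine that a return $R_t(x)$ is generated for every $x$, independently of $\chi_t$.

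To read $J_t$ off from $Q_t$ in (A), adjoin for each $j\in S$ a state $j'$ whose only action has no cost and leads to $j$. The new states are never entered, so the iteration on $S$ is unaffected, and the component of $Q_t$ at $j'$ is $J_t(j)$. We call this the enlarged problem. The enlargement at most doubles $N$ and increases $H$ by one.

\begin{Th}\label{main}
There is an absolute constant $C$ with the following property. Suppose that all policies are proper, and run \textup{(A)} or \textup{(B)}. For every $t\geq1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{mainbound}
\|Q_t-Q^*\|+\|J^{\mu_t}-J^*\|\leq C\,\bar g\,H^{7/2}\sqrt{\frac{\gamma_t}{\nu_*}}\,\log^{3/2}\frac{12Nt}{\delta}.
\end{equation}
For \textup{(A)}, the same bound holds for $\|J_t-J^*\|$.
\end{Th}

By the Borel--Cantelli lemma, the errors are almost surely $O(\gamma_t^{1/2}\log^{3/2}t)$, whether or not $\sum\gamma_t^2$ is finite. With uniform starts, (B) produces an $\epsilon$-optimal policy after $N\bar g^2H^7/\epsilon^2$ trajectories, up to constant and logarithmic factors. For $\gamma_t=1/(t+1)$ the exponent of $t$ in \eqref{mainbound} is optimal, by the central limit theorem for a problem with one policy. We do not claim that the power of $H$ is optimal.

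The proofs in \cite{Ts02,Ch18,Liu} dominate $J_t$ by a perturbation of the iteration $Z_{t+1}=(1-\gamma_t)Z_t+\gamma_tTZ_t$. That iteration is too slow to give \eqref{mainbound}. For $\gamma_t=1/(t+1)$ and a single state with one action and a self-loop, its error is of order $t^{-1/(H-1)}$. We instead estimate the total effect of policy switches.

The first lemma is deterministic, and we state it in the generality needed in Section~3. Let $d_1,\dots,d_n>0$ and $D=\operatorname{diag}(d_i)$. Suppose that, for some sequences $w_t\in\R^n$ and $\omega_t\in\R^\X$,
\begin{equation}\label{general}
Q_{t+1}(i,u)=(1-d_i\gamma_t)Q_t(i,u)+d_i\gamma_t\,(g+Pw_t+\omega_t)(i,u).
\end{equation}
Let $\mu_t$ be greedy for $Q_t$. Put $V_t=Q_t(\mu_t)$, $f_t=T_{\mu_t}w_t$, and
$$
\ell_t(i)=\frac{Q_{t+1}(i,\mu_t(i))-V_{t+1}(i)}{d_i\gamma_t}\geq0,\qquad
\zeta_t(i,u)=\omega_t(i,u)-\omega_t(i,\mu_t(i)).
$$
The vector $\ell_t$ measures the apparent gain from replacing $\mu_t$ by $\mu_{t+1}$. By definition,
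\begin{equation}\label{Vrec}
V_{t+1}=(I-\gamma_tD)V_t+\gamma_tD\bigl(f_t-\ell_t+\omega_t(\mu_t)\bigr).
\end{equation}

\begin{Lemma}\label{lmleader}
Let $t\geq t_0$. In the following averages, the policy $\mu$ is held fixed.
\begin{enumerate}
\item[(a)] If $c\geq\max_id_i$ and $\mu=\mu_t$, then
$$
\av{T_\mu w-f+\ell}{c}_t\leq\|\av{\zeta}{c}_t\|\,e.
$$
\item[(b)] If $D=I$, then for every policy $\mu$,
$$
\av{T_\mu w-f+\ell}{1}_t\geq-\bigl(\|\av{\zeta}{1}_t\|+2\pi_t^{(1)}\|Q_{t_0}\|\bigr)e.
$$
\end{enumerate}
\end{Lemma}
\begin{proof}
Fix $(i,u)$ and let $\Gamma_s=Q_s(i,u)-V_s(i)\geq0$. Subtracting \eqref{Vrec} from \eqref{general} gives $\Gamma_{s+1}=(1-d_i\gamma_s)\Gamma_s+d_i\gamma_sa_s$, where
$$
a_s=(g+Pw_s)(i,u)-f_s(i)+\ell_s(i)+\zeta_s(i,u).
$$
By \eqref{changerate},
$$
d_i\av{a}{c}_t=c\Gamma_t-c\pi_t^{(c)}\Gamma_{t_0}-(c-d_i)\av{\Gamma}{c}_t.
$$
If $u=\mu_t(i)$, then $\Gamma_t=0$, and the right-hand side is nonpositive for $c\geq d_i$. This proves (a). If $c=d_i=1$, the right-hand side is at least $-\pi_t^{(1)}\Gamma_{t_0}$ for every $u$. This proves (b).
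\end{proof}

For the rest of this section, take $D=I$ and $w_t=f_t=J^{\mu_t}$, and let \eqref{general} define $\omega_t$. Fix the time $t$ and the number $\delta$ in Theorem~\ref{main}. We may assume $\bar g>0$. Set
\begin{equation}\label{constants}
L=\log\frac{12Nt}{\delta},\qquad B=6\bar gHL,\qquad\theta=3H,\qquad
\epsilon_s=144B\sqrt{\frac{\theta\gamma_{s-1}L}{\nu_*}}.
\end{equation}
Let $t_0$ be the first $s$ with $\theta\gamma_sL\leq\nu_*/100$, or $\infty$ if there is none. Then $t_0\geq1$, and $\epsilon_s\geq B$ for $1\leq s\leq t_0$.

\begin{Lemma}\label{lmweights}
Let $c\in\{1,\theta\}$ and $s\geq t_0$. Each weight in $\av{\,\cdot\,}{c}_s$ is at most $\theta\gamma_{s-1}$, and
$$
B\pi_s^{(c)}\leq\epsilon_s,\qquad\av{\epsilon}{c}_s\leq3\epsilon_s.
$$
\end{Lemma}
\begin{proof}
By \eqref{regular}, $0\leq1-c\gamma_r\leq1-\gamma_r\leq\gamma_r/\gamma_{r-1}\leq1$ for $r\geq t_0$. Telescoping shows that the weight $c\gamma_r\prod_{k=r+1}^{s-1}(1-c\gamma_k)$ is at most $c\gamma_{s-1}$. It also gives
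$$
\pi_s^{(c)}\leq\gamma_{s-1}/\gamma_{t_0-1}\leq\epsilon_s/\epsilon_{t_0}\leq\epsilon_s/B.
$$
The last assertion follows by induction. Indeed, since $\gamma_s\leq1/2$,
$$
(1-c\gamma_s)3\epsilon_s+c\gamma_s\epsilon_s\leq3\epsilon_s(1-2\gamma_s/3)\leq3\epsilon_s\sqrt{1-\gamma_s}\leq3\epsilon_{s+1}.
$$
\end{proof}

Lemma~\ref{lmmcnoise} shows that, with probability at least $1-\delta$,
\begin{equation}\label{good}
\begin{gathered}
\|Q_s\|\leq B\qquad(1\leq s\leq t),\\
\|\av{\omega}{c}_s\|\leq\epsilon_s,\quad\|\av{\zeta}{c}_s\|\leq\epsilon_s\qquad(t_0\leq s\leq t,\ c\in\{1,\theta\}).
\end{gathered}
\end{equation}
Write $\Delta_s=J^{\mu_s}-J^*$, so that $0\leq\Delta_s\leq2Be$.

\begin{Lemma}\label{lmtwo}
On the event \eqref{good}, for $t_0\leq s\leq t$ and $c\in\{1,\theta\}$,
\begin{align}
\Delta_s-\av{\Delta}{c}_s+\av{\ell}{c}_s&\leq2H\epsilon_se,\label{improve}\\
(I-P_{\mu^*})\av{\Delta}{1}_s-\av{\ell}{1}_s&\leq3\epsilon_se.\label{regret}
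\end{align}
\end{Lemma}
\begin{proof}
For every policy $\mu$ and time $r$,
$$
T_\mu w_r-f_r=(I-P_\mu)(J^\mu-J^{\mu_r}).
$$
With $\mu=\mu_s$, Lemma~\ref{lmleader}(a) therefore gives
$$
(I-P_{\mu_s})\bigl((1-\pi_s^{(c)})\Delta_s-\av{\Delta}{c}_s\bigr)+\av{\ell}{c}_s\leq\epsilon_se.
$$
Multiply by $(I-P_{\mu_s})^{-1}$, which is at least $I$ and has row sums at most $H$. Since $\ell\geq0$ and $\pi_s^{(c)}\Delta_s\leq2\epsilon_se\leq H\epsilon_se$, we obtain \eqref{improve}. Lemma~\ref{lmleader}(b) with $\mu=\mu^*$ gives \eqref{regret}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Work on the event \eqref{good}. If $t\leq t_0$, the left-hand side of \eqref{mainbound} is at most $4B\leq4\epsilon_t$, which suffices. Suppose that $t>t_0$, and put
$$
Y=\av{\Delta}{1}_t,\qquad K=\av{\av{\Delta}{1}}{\theta}_t=\av{\av{\Delta}{\theta}}{1}_t.
$$
Average \eqref{improve}, with $c=\theta$, at rate $1$. Average \eqref{regret} at rate $\theta$. By Lemma~\ref{lmweights},
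\begin{align*}
Y-K+\av{\av{\ell}{\theta}}{1}_t&\leq6H\epsilon_te,\\
K-P_{\mu^*}K-\av{\av{\ell}{1}}{\theta}_t&\leq9\epsilon_te.
\end{align*}
The two averages of $\ell$ are equal by \eqref{resolvent}. Adding the inequalities gives
$$
Y\leq P_{\mu^*}K+11H\epsilon_te.
$$
Since $\Delta\geq0$, identity \eqref{resolvent} also gives $K\leq\frac{\theta}{\theta-1}Y\leq(1+\frac1{2H})Y$. Hence
$$
(I-P_{\mu^*})Y\leq\Bigl(\frac{\|Y\|}{2H}+11H\epsilon_t\Bigr)e.
$$
Multiplying by $(I-P_{\mu^*})^{-1}$ and using $Y\geq0$, we get $\|Y\|\leq\|Y\|/2+11H^2\epsilon_t$. Thus $\|Y\|\leq22H^2\epsilon_t$.

Now \eqref{improve} with $c=1$ gives $\|\Delta_t\|\leq\|Y\|+2H\epsilon_t$. Moreover,
$$
Q_t-Q^*=\pi_t^{(1)}(Q_{t_0}-Q^*)+PY+\av{\omega}{1}_t,
$$
so $\|Q_t-Q^*\|\leq\|Y\|+3\epsilon_t$. The sum of the two errors is at most $46H^2\epsilon_t$. Since $\gamma_{t-1}\leq2\gamma_t$, this proves \eqref{mainbound}. Applying it to the enlarged problem and increasing $C$ gives the bound for $J_t$.
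\end{proof}

\section{$TD(\lambda)$-based optimistic policy iteration with improper policies}

We now require only Assumption~\ref{asBT}, and we drop \eqref{regular}. Fix $\lambda\in[0,1]$. The \emph{state-value algorithm} is that of \cite[Section 3]{Ch18}. It is \eqref{updateJ} with the $\lambda$-return
$$
\widehat F_t(i)=\sum_{k\geq0}\lambda^k\bigl(g(i_k,u_k)+(1-\lambda)J_t(i_{k+1})\bigr),
$$
where $i_0=i$ and $u_k=\mu_t(i_k)$. Costs and values vanish at the terminal state. The stepsizes $\gamma_t\in(0,1]$ are deterministic, with
\begin{equation}\label{RM}
\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^2<\infty.
\end{equation}
The \emph{action-value algorithm} is \eqref{updateQ} with $\mu_t$ greedy for $Q_t$, $V_t=Q_t(\mu_t)$, and
$$
R_t(x)=\sum_{k\geq0}\lambda^k\bigl(g(i_k,u_k)+(1-\lambda)V_t(i_{k+1})\bigr),
$$
where $(i_0,u_0)=x$ and $u_k=\mu_t(i_k)$ for $k\geq1$. Its stepsizes satisfy the following condition.

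\begin{Assump}\label{asstep}
Given $\F_t$, the stepsizes $\alpha_t(x)\in[0,1]$ are independent of the trajectories of iteration $t$. There are constants $d_1,\dots,d_n>0$ and deterministic $\gamma_t>0$ satisfying \eqref{RM} such that, almost surely, for every $(i,u)\in\X$,
$$
\frac{\E[\alpha_t(i,u)\mid\F_t]}{\gamma_t}\to d_i,\qquad\sum_t\E[\alpha_t(i,u)^2\mid\F_t]<\infty.
$$
\end{Assump}

For example, one may draw a state from any fixed distribution with full support, draw one of its actions uniformly, and update that pair with stepsize $\gamma_t$. The sample-average stepsizes of (B) also qualify, for any $\nu$ with full support, with $d_i=1$.

\begin{Th}\label{main2}
Let Assumption~\ref{asBT} hold and let $\lambda\in[0,1)$. For every initial vector and every tie-breaking rule, the following hold almost surely.
\begin{enumerate}
\item[(a)] The state-value algorithm satisfies $J_t\to J^*$.
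\item[(b)] Under Assumption~\ref{asstep}, the action-value algorithm satisfies $Q_t\to Q^*$.
\end{enumerate}
In both cases $\mu_t$ is optimal for all large $t$. For $\lambda=1$, the same conclusions hold almost surely on the event that every $\mu_t$ is proper.
\end{Th}

At $\lambda=1$ an improper policy need not have a finite return, and we stop the run if one is selected. When all policies are proper this never happens, so the theorem contains Theorems 2.1 and 3.1 of \cite{Ch18}. At that endpoint it overlaps with \cite{OV1}, which allows time-varying sampling distributions but uses randomized tie-breaking. At $\lambda=0$, part (b) is Q-learning, whose convergence is known under weaker stepsize conditions \cite{Ts94,YB}.

The second half of Assumption~\ref{asBT} cannot be omitted. If a single state offers termination at cost $1$ and a self-loop at cost $0$, then every $J_0<1$ is a rest point for $\lambda<1$.

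Under Assumption~\ref{asBT} there need not be a weighted maximum norm in which $T$ contracts, so the boundedness argument of \cite{Ch18} is unavailable. In the spirit of the rescaling in \cite{Ts94}, we measure errors against
$$
\Lambda_t=1+\max_{s\leq t}\|Q_s\|,
$$
and prove only at the end that $\Lambda_t$ is bounded. We write $o(\Lambda_t)$ for a vector whose norm divided by $\Lambda_t$ tends to zero along the sample path.

We treat both algorithms as instances of \eqref{updateQ}. For the state-value algorithm we use the enlarged problem, which still satisfies Assumption~\ref{asBT}. There $Q_t=g+PJ_t$, $R_t=g+P\widehat F_t$, and Assumption~\ref{asstep} holds with $d_i=1$. After rescaling $\gamma_t$ we may assume $d_i\leq1$. Fix $t_0$ such that $\gamma_t\leq1/4$ for $t\geq t_0$. When $\lambda=1$, all martingale increments below are set to zero once the run stops, and all pathwise statements concern runs that never stop.

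For each policy $\mu$, assumed proper if $\lambda=1$, let
$$
A_\mu=(I-\lambda P_\mu)^{-1}\geq I,\qquad M_\mu=(1-\lambda)A_\mu P_\mu.
$$
The matrix $M_\mu$ is substochastic. Define $w_t$ and $f_t$ as the unique solution of
\begin{equation}\label{defw}
w_t=(1-\lambda)V_t+\lambda f_t,\qquad f_t=T_{\mu_t}w_t.
\end{equation}
Both are $O(\Lambda_t)$, since there are finitely many policies. By Lemma~\ref{lmtarget}, $\E[R_t\mid\F_t]=g+Pw_t$. We again let \eqref{general} define $\omega_t$. Lemma~\ref{lmtdnoise} shows that the averages of $\omega_t$, $\omega_t(\mu_t)$, and $\zeta_t$ are $o(\Lambda_t)$.

We begin with the lower bound. Its proof subtracts a potential, as in reward shaping \cite{NHR}, to make the expected costs strictly positive.

\begin{Lemma}\label{lmlower}
Almost surely, $\liminf_{t\to\infty}Q_t\geq Q^*$.
\end{Lemma}
\begin{proof}
Let $J=J^*-e$. By Proposition~\ref{propdp}(a), $T^kJ\geq J+e/2$ for some $k\geq1$. By concavity, the vector $h_1=k^{-1}\sum_{l=0}^{k-1}T^lJ$ satisfies $Th_1\geq h_1+e/(2k)$. Fix $\epsilon\in(0,1)$ and put
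$$
h=(1-\epsilon)J^*+\epsilon h_1,\qquad\kappa=\frac{\epsilon}{2k},\qquad\underline Q=g+Ph-\kappa e.
$$
Concavity gives $T_\mu h\geq Th\geq h+\kappa e$ for every $\mu$.

Write $R_t=C_t+m_tQ_t$ as in Lemma~\ref{lmtarget}, with $m_t$ substochastic. Let $\phi_t=C_t+m_t\underline Q-\underline Q$ and $\bar\phi_t=\E[\phi_t\mid\F_t]$. By that lemma, $\phi_t$ has uniformly bounded conditional second moments, and
$$
\bar\phi_t\geq PA_{\mu_t}(T_{\mu_t}h-h)-\kappa Pe+\kappa e\geq\kappa e.
$$
Define $Z_0=0$ and
$$
Z_{t+1}(x)=(1-\alpha_t(x))Z_t(x)+\alpha_t(x)(\phi_t-\bar\phi_t)(x).
$$
By Assumption~\ref{asstep}, the martingale series with terms $\alpha_t(x)(\phi_t-\bar\phi_t)(x)$ and $\alpha_t(x)-\E[\alpha_t(x)\mid\F_t]$ have summable conditional variances. They therefore converge almost surely. It follows that $\alpha_t(x)\to0$ and $\sum_t\alpha_t(x)=\infty$. Lemma~\ref{lmcompare}, with constant scale, then gives $Z_t\to0$.

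Let $Y_t=Q_t-\underline Q-Z_t$ and $y_t=\min\{0,\min_xY_t(x)\}$. For all $t$ large enough that $\|Z_t\|\leq\kappa/2$,
\begin{align*}
Y_{t+1}(x)&=(1-\alpha_t(x))Y_t(x)+\alpha_t(x)(\bar\phi_t+m_tZ_t+m_tY_t)(x)\\
&\geq(1-\alpha_t(x))Y_t(x)+\alpha_t(x)(y_t+\kappa/2).
\end{align*}
Thus $y_t$ is eventually nondecreasing, with a limit $y\leq0$. Lemma~\ref{lmcompare}, applied to $y+\kappa/2-Y_t(x)$, gives $\liminf_tY_t(x)\geq y+\kappa/2$ for each $x$. Hence $y\geq\min\{0,y+\kappa/2\}$, which forces $y=0$. We have shown that $\liminf_tQ_t\geq\underline Q$. Finally, let $\epsilon\to0$ along a sequence, so that $\underline Q\to Q^*$.
\end{proof}

For the upper bound, write $\bar f,\bar w,\bar V,\bar\ell$ for the averages of $f,w,V,\ell$ at rate $c=2$. The role of the Bellman residual is played by
$$
b_t=D(\bar f_t-\bar V_t).
$$
We abbreviate $M_{\mu_t}$ to $M_t$.

\begin{Lemma}\label{lmresidual}
Almost surely,
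\begin{align}
2(V_t-\bar V_t)&=b_t-D\bar\ell_t+o(\Lambda_t),\label{resone}\\
2(f_t-\bar f_t)-2(V_t-\bar V_t)&\leq(M_t-I)b_t-\bar\ell_t+o(\Lambda_t).\label{restwo}
\end{align}
\end{Lemma}
\begin{proof}
Apply \eqref{changerate} with $c=2$ to each component of \eqref{Vrec}. Since $\pi_t^{(2)}\to0$, Lemma~\ref{lmtdnoise} gives
$$
D(\bar f_t-\bar\ell_t)=2V_t-(2I-D)\bar V_t+o(\Lambda_t),
$$
which is \eqref{resone}. Likewise, Lemma~\ref{lmleader}(a) gives $T_{\mu_t}\bar w_t\leq\bar f_t-\bar\ell_t+o(\Lambda_t)$. By \eqref{defw},
\begin{align*}
f_t-\bar f_t&\leq P_{\mu_t}(w_t-\bar w_t)-\bar\ell_t+o(\Lambda_t)\\
&=\lambda P_{\mu_t}(f_t-\bar f_t)+(1-\lambda)P_{\mu_t}(V_t-\bar V_t)-\bar\ell_t+o(\Lambda_t).
\end{align*}
Move the first term to the left and multiply by $A_{\mu_t}\geq I$. Since $\bar\ell_t\geq0$,
$$
f_t-\bar f_t\leq M_t(V_t-\bar V_t)-\bar\ell_t+o(\Lambda_t).
$$
By \eqref{resone}, the left-hand side of \eqref{restwo} is therefore at most
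$$
(M_t-I)(b_t-D\bar\ell_t)-2\bar\ell_t+o(\Lambda_t).
$$
It remains to use $M_tD\bar\ell_t\geq0$ and $D\bar\ell_t\leq\bar\ell_t$.
\end{proof}

The next lemma replaces the contraction estimate for the residual in \cite{Ch18}. A component of $b_t$ cannot stay near a positive maximum for long, because $\bar V_t$ would then travel too far. Similar reasoning underlies Ishikawa's theorem on averaged nonexpansive maps \cite{Is}.

\begin{Lemma}\label{lmb}
Almost surely, $\limsup_{t\to\infty}\max_ib_t(i)/\Lambda_t\leq0$.
\end{Lemma}
\begin{proof}
The matrix $G_s=I-D+DM_s$ is substochastic. The definition of the averages and Lemma~\ref{lmresidual} give
\begin{align*}
b_{s+1}&\leq(1-\gamma_s)b_s+\gamma_s\bigl(G_sb_s-D\bar\ell_s+o(\Lambda_s)\bigr),\\
\bar V_{s+1}&=\bar V_s+\gamma_s\bigl(b_s-D\bar\ell_s+o(\Lambda_s)\bigr).
\end{align*}
Since $\Lambda_s$ is nondecreasing, $b_s$ and $\bar V_s$ are $O(\Lambda_s)$. Choose $C_0$ with $\|b_s-\bar V_s\|\leq C_0\Lambda_s$ for all $s\geq t_0$. Let $\rho$ be the upper limit in the statement, which is finite, and suppose that $\rho>0$. Fix $\eta\in(0,\rho/4]$. For all large $s$ and all $i$,
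\begin{align}
b_{s+1}(i)&\leq(1-\gamma_s)b_s(i)+\gamma_s(\rho+\eta)\Lambda_s,\label{windowone}\\
(b_{s+1}-\bar V_{s+1})(i)&\leq(b_s-\bar V_s)(i)+\gamma_s\bigl((\rho+\eta)\Lambda_s-2b_s(i)\bigr).\label{windowtwo}
\end{align}

Let $W=1+8C_0/\rho$. For large $t$, let $t'$ be the largest index with $\sum_{s=t'}^{t-1}\gamma_s\geq W$. This sum is at most $W+1$, and $t'\to\infty$ as $t\to\infty$. Fix $i$. If $b_s(i)>\frac34\rho\Lambda_t$ for all $t'\leq s<t$, then \eqref{windowtwo} shows that $(b_s-\bar V_s)(i)$ falls by at least $W\rho\Lambda_t/4>2C_0\Lambda_t$ between $t'$ and $t$. This contradicts the choice of $C_0$.

Hence $b_s(i)\leq\frac34\rho\Lambda_t$ for some $s$ with $t'\leq s<t$. Iterate \eqref{windowone} from this $s$, using $1-\gamma\geq\exp(-2\gamma)$ for $0\leq\gamma\leq1/4$. We get
$$
b_t(i)\leq\Bigl(\rho+\eta-\frac\rho4\exp(-2W-2)\Bigr)\Lambda_t.
$$
This holds for every $i$ and all large $t$. Since $W$ does not depend on $\eta$, a small enough $\eta$ contradicts the definition of $\rho$.
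\end{proof}

\begin{Lemma}\label{lmupper}
Almost surely, $w_t\leq V_t+o(\Lambda_t)$.
\end{Lemma}
\begin{proof}
By \eqref{restwo} and the definition of $b_t$,
$$
2(f_t-V_t)\leq(M_t-I+2D^{-1})b_t+o(\Lambda_t).
$$
The matrices on the right are nonnegative and uniformly bounded. Lemma~\ref{lmb} therefore gives $f_t-V_t\leq o(\Lambda_t)$. By \eqref{defw}, $w_t-V_t=\lambda(f_t-V_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}]
For $t\geq t_0$, define
$$
Y_t(i,u)=Q_t(i,u)-Q^*(i,u)-\av{\omega(i,u)}{d_i}_t.
$$
Then $Y_t=Q_t-Q^*+o(\Lambda_t)$ by Lemma~\ref{lmtdnoise}, and \eqref{general} becomes
\begin{equation}\label{Yrec}
Y_{t+1}(i,u)=(1-d_i\gamma_t)Y_t(i,u)+d_i\gamma_t\bigl(P(w_t-J^*)\bigr)(i,u).
\end{equation}
Since $V_t\leq Q_t(\mu^*)$ and $J^*=Q^*(\mu^*)$, Lemma~\ref{lmupper} gives
\begin{equation}\label{wbound}
w_t-J^*\leq Y_t(\mu^*)+o(\Lambda_t).
\end{equation}
The policy $\mu^*$ is proper, so we may define $\xi=e+P(I-P_{\mu^*})^{-1}e\in\R^\X$. Then $\xi(\mu^*)=(I-P_{\mu^*})^{-1}e$, and
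$$
P\bigl(\xi(\mu^*)\bigr)=\xi-e\leq\beta\xi,\qquad\beta=1-1/\|\xi\|<1.
$$
Consider the finite number
$$
r=\max\Bigl\{0,\ \limsup_{t\to\infty}\max_x\frac{Y_t(x)}{\xi(x)\Lambda_t}\Bigr\}.
$$
By \eqref{wbound}, $\limsup_tP(w_t-J^*)/\Lambda_t\leq\beta r\xi$. Applying Lemma~\ref{lmcompare} to each component of \eqref{Yrec} gives $r\leq\beta r$. Thus $r=0$, that is,
\begin{equation}\label{almost}
Q_t\leq Q^*+o(\Lambda_t).
\end{equation}

By \eqref{almost} and Lemma~\ref{lmlower}, there is a finite random time $t_1$ such that $\|Q_t\|\leq\|Q^*\|+\Lambda_t/2$ for $t\geq t_1$. Hence $\Lambda_t\leq\Lambda_{t_1}+\|Q^*\|+\Lambda_t/2$, and $\Lambda_t$ is bounded. Now \eqref{almost} says that $\limsup_tQ_t\leq Q^*$. Together with Lemma~\ref{lmlower}, this proves $Q_t\to Q^*$.

For the state-value algorithm, $J_t$ is a subvector of $Q_t$ in the enlarged problem, so $J_t\to J^*$. Finally, a policy that is greedy for a vector close enough to $Q^*$ is also greedy for $Q^*$. By Proposition~\ref{propdp}(b), $\mu_t$ is eventually optimal.
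\end{proof}

\appendix
\section{Auxiliary concentration and noise estimates}

Lemmas~\ref{lmbernstein} and~\ref{lmmcnoise} serve Section~2, and the other three serve Section~3. The first is a standard form of Bernstein's inequality.

\begin{Lemma}\label{lmbernstein}
Let $b,L>0$, and let $\xi_r$ be $\F_{r+1}$-measurable with
$$
\E[\xi_r\mid\F_r]=0,\qquad\E[|\xi_r|^k\mid\F_r]\leq k!\,b^k\nu_*^{1-k}\quad(k\geq2).
$$
Let $a_r\in[0,m]$ be finitely many deterministic weights with sum at most one. If $0<mL\leq\nu_*/4$, then
$$
\Pr\Bigl(\Bigl|\sum_ra_r\xi_r\Bigr|>3b\sqrt{mL/\nu_*}\Bigr)\leq2\exp(-L).
$$
\end{Lemma}
\begin{proof}
If $|z|b\leq\nu_*/2$, expanding the exponential gives
$$
\E[\exp(z\xi_r)\mid\F_r]\leq1+\nu_*\sum_{k\geq2}(|z|b/\nu_*)^k\leq\exp(2z^2b^2/\nu_*).
$$
Let $z=b^{-1}\sqrt{\nu_*L/m}$. The estimate applies to each of $\pm za_r$, and $\sum a_r^2\leq m$. Hence $\E\exp(\pm z\sum a_r\xi_r)\leq\exp(2L)$. Markov's inequality at the level $\exp(3L)$ finishes the proof.
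\end{proof}

\begin{Lemma}\label{lmmcnoise}
For \textup{(A)} and \textup{(B)}, the event \eqref{good} has probability at least $1-\delta$.
\end{Lemma}
\begin{proof}
\emph{Returns.} Let $\tau$ be the length of a trajectory that starts from any pair and follows any policy. Markov's inequality and the Markov property give $\Pr(\tau>k\lceil2H\rceil)\leq2^{-k}$. Therefore
$$
\Pr(\tau>y)\leq2\exp\bigl(-y/(5H)\bigr),\qquad\E\tau^k\leq2\,k!\,(5H)^k.
$$
Outside an event of probability at most $2Nt\exp(-L)$, all trajectories simulated before iteration $t$ have length at most $5HL$. In that case $\|Q_s\|\leq B$ for $1\leq s\leq t$; for (A) this uses $\gamma_0=1$. If $t\leq t_0$, nothing more is needed, so assume $t>t_0$.

Since $L>2$, we also have $\E[|R_s(x)|^k\mid\F_s]\leq k!\,B^k$. For (A) this follows from convexity, because $R_s(i,u)$ is the $p_{i,j}(u)$-weighted average of the variables $g(i,u)+\widehat F_s(j)$, with $\widehat F_s(0)=0$.

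\emph{Decomposition.} Let $q_s=g+PJ^{\mu_s}$. In (B), put $\rho_s(x)=\nu(x)(s+1)/(n_s(x)+1)$. In (A), put $\chi_s(x)=\nu(x)=\rho_s(x)=1$. In both cases, componentwise,
\begin{equation}\label{split}
\omega_s=\rho_s\eta_s+(\rho_s-1)(q_s-Q_s),\qquad
\eta_s=\frac{\chi_s}{\nu}(R_s-Q_s)-(q_s-Q_s).
\end{equation}
Here $\rho_s$ is $\F_s$-measurable and $\E[\eta_s\mid\F_s]=0$.

\emph{Counts.} In (B), fix $x$ and $t_0\leq s<t$, and let $y=\sqrt{\gamma_sL/\nu_*}\leq1/10$. Apply Lemma~\ref{lmbernstein} to the variables $\chi_r(x)/\nu(x)-1$, $r<s$, with $b=1$ and all weights equal to $\gamma_s$. With probability at least $1-2\exp(-L)$,
$$
|1/\rho_s(x)-1|\leq3y+\gamma_s/\nu_*\leq4y,
$$
and then $\rho_s(x)\leq2$ and $|\rho_s(x)-1|\leq8y$. We exclude a further event of probability at most $2Nt\exp(-L)$ so that these bounds hold for all such $x$ and $s$. The second term of $\omega_s$ in \eqref{split} then has norm at most $16By\leq\epsilon_s/9$. By Lemma~\ref{lmweights}, its contribution to any of the averages of $\omega$ or $\zeta$ in \eqref{good} is at most $2\epsilon_s/3$.

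\emph{Martingale terms.} Let $\xi_s(x)=\rho_s(x)\eta_s(x)\mathbf 1\{\rho_s(x)\leq2,\ \|Q_s\|\leq B\}$. On $\{\|Q_s\|\leq B\}$, Minkowski's inequality gives
$$
\E\Bigl[\Bigl|\frac{\chi_s(x)}{\nu(x)}(R_s-Q_s)(x)\Bigr|^k\Bigm|\F_s\Bigr]\leq k!\,(2B)^k\nu_*^{1-k}.
$$
Centering and multiplication by $\rho_s(x)$ each cost at most a factor $2^k$. Since $\mu_s$ is $\F_s$-measurable, both $\xi_s(i,u)$ and $\xi_s(i,u)-\xi_s(i,\mu_s(i))$ satisfy the hypothesis of Lemma~\ref{lmbernstein} with $b=16B$. For $t_0<s\leq t$, Lemma~\ref{lmweights} lets us take $m=\theta\gamma_{s-1}$. Each average of these sequences at rate $1$ or $\theta$ thus exceeds $\epsilon_s/3$ in absolute value with probability at most $2\exp(-L)$. There are at most $4Nt$ such averages.

Outside the excluded events, the indicators equal one for $t_0\leq s<t$, and \eqref{good} holds. The total excluded probability is at most $12Nt\exp(-L)=\delta$.
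\end{proof}

\begin{Lemma}\label{lmcompare}
Let $a_t\in[0,1]$ satisfy $a_t\to0$ and $\sum a_t=\infty$, and let the scale $\sigma_t\geq1$ be nondecreasing. Suppose that real sequences satisfy
$$
z_{t+1}\leq(1-a_t)z_t+a_ty_t+\eta_t
$$
for all large $t$, and that $\sum\eta_t/\sigma_t$ converges. Then
$$
\limsup_{t\to\infty}z_t/\sigma_t\leq\max\Bigl\{0,\limsup_{t\to\infty}y_t/\sigma_t\Bigr\}.
$$
In particular, if the recursion holds with equality and $y_t=o(\sigma_t)$, then $z_t=o(\sigma_t)$.
\end{Lemma}
\begin{proof}
Let $r$ exceed the right-hand side. Choose $t_1$ beyond which the recursion holds, $a_t<1$, and $y_t\leq r\sigma_t$. The products $\pi_t=\prod_{s=t_1}^{t-1}(1-a_s)$ decrease to zero, and
$$
z_t\leq\pi_tz_{t_1}+r\sigma_t+\pi_t\sum_{s=t_1}^{t-1}\frac{\sigma_s}{\pi_{s+1}}\cdot\frac{\eta_s}{\sigma_s}.
$$
Since $\sigma_s/\pi_{s+1}$ increases to infinity, Kronecker's lemma shows that the last term is $o(\sigma_t)$. For the final assertion, apply this to $z_t$ and $-z_t$.
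\end{proof}

\begin{Lemma}\label{lmtarget}
For both algorithms of Section~3, $\E[R_t\mid\F_t]=g+Pw_t$. Moreover, $R_t=C_t+m_tQ_t$, where the vector $C_t$ and the substochastic matrix $m_t$ depend only on $\mu_t$ and the trajectories of iteration $t$. The conditional second moments of $C_t$ are uniformly bounded, $\E[m_te\mid\F_t]\leq Pe$, and for every $h\in\R^n$,
\begin{equation}\label{meanh}
\E[C_t+m_t(g+Ph)\mid\F_t]=g+P\bigl(h+A_{\mu_t}(T_{\mu_t}h-h)\bigr).
\end{equation}
\end{Lemma}
\begin{proof}
Let $C_t$ collect the cost terms of $R_t$. They are bounded when $\lambda<1$. When $\lambda=1$ they have uniformly bounded second moments, because there are finitely many proper policies and each has geometric termination tails.

The other terms involve the values $V_t(j)=Q_t(j,\mu_t(j))$ or $J_t(j)$. In either case these are components of $Q_t$, the latter by the enlargement. Their coefficients define $m_t$. Along one trajectory the coefficients $(1-\lambda)\lambda^k$ sum to at most one. For the action-value algorithm none of them occurs if the first transition terminates. For the state-value algorithm, $m_t$ is $P$ times a substochastic matrix. Hence $m_t$ is substochastic and $\E[m_te\mid\F_t]\leq Pe$.

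Write $\mu=\mu_t$. The mean of the $\lambda$-return from a state under $\mu$, computed with a value vector $J$, is
$$
FJ=A_\mu\bigl(g_\mu+(1-\lambda)P_\mu J\bigr)=J+A_\mu(T_\mu J-J).
$$
It satisfies $FJ=T_\mu(\lambda FJ+(1-\lambda)J)$. For $V\in\R^n$, let $w[V]$ be the unique solution of $w=(1-\lambda)V+\lambda T_\mu w$. Since $T_\mu$ is affine, the last identity gives
$$
FJ=w[T_\mu J],\qquad(1-\lambda)V+\lambda FV=w[V].
$$
The mean target is $g+PFJ_t$ for the state-value algorithm, where $T_\mu J_t=V_t$. It is $g+P((1-\lambda)V_t+\lambda FV_t)$ for the action-value algorithm. Both equal $g+Pw[V_t]=g+Pw_t$. Substituting $g+Ph$ for $Q_t$, with $\mu$ fixed, replaces $J_t$ by $h$ and $V_t$ by $T_\mu h$. Both means then equal $g+PFh$, which is \eqref{meanh}.
\end{proof}

\begin{Lemma}\label{lmtdnoise}
In Section~3, fix $c\in(0,2]$. Almost surely, the averages at rate $c$ of the sequences $\omega_t$, $\omega_t(\mu_t)$, and $\zeta_t$ are $o(\Lambda_t)$.
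\end{Lemma}
\begin{proof}
For $x=(i,u)$, let $\eta_t(x)$ be $\alpha_t(x)(R_t-Q_t)(x)$ minus its conditional mean given $\F_t$. Compare \eqref{updateQ} with \eqref{general}. Conditional independence and Lemma~\ref{lmtarget} give
$$
d_i\gamma_t\omega_t(x)=\eta_t(x)+\bigl(\E[\alpha_t(x)\mid\F_t]-d_i\gamma_t\bigr)(g+Pw_t-Q_t)(x).
$$
The last term is $\gamma_t\,o(\Lambda_t)$ by Assumption~\ref{asstep}. Since $|(R_t-Q_t)(x)|\leq|C_t(x)|+2\Lambda_t$, there is a constant $C_1$ with
$$
\E[\eta_t(x)^2/\Lambda_t^2\mid\F_t]\leq C_1\E[\alpha_t(x)^2\mid\F_t].
$$
These bounds are almost surely summable, and $\Lambda_t$ and $\mu_t$ are $\F_t$-measurable. The martingale series $\sum_t\eta_t(i,u)/\Lambda_t$ and $\sum_t\eta_t(i,\mu_t(i))/\Lambda_t$ therefore converge almost surely. Lemma~\ref{lmcompare}, with $a_t=c\gamma_t$ and $\sigma_t=\Lambda_t$, proves the assertion for $\omega_t$ and $\omega_t(\mu_t)$. Subtraction gives it for $\zeta_t$.
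\end{proof}

\end{document}
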